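# Learning a distribution from threshold queries: Optimal $\ell_\infty$-bounds for the nonparametric MLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a distribution can be learned in Kolmogorov distance when each sample is only compared with a few random thresholds. The standard estimator for such interval-censored data is Turnbull's nonparametric maximum likelihood estimator (NPMLE). Even for two uniform thresholds, earlier results bound its uniform error only at the order $n^{-2/9}$, up to logarithms. For densities bounded above and below, and for a broad class of designs, we determine the minimax error up to constants at every sample size and confidence level, and we prove that the NPMLE attains it. The rate is $n^{-1/3}$, with no logarithm, for two or more uniform thresholds. It is $(\log n/n)^{1/(3-\gamma)}$ when the density of the gap between thresholds has a pole of order $\gamma<1$. We also prove a bound in Lévy distance that holds for every distribution.

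## 1 Introduction

In many learning problems a random quantity is observed only through comparisons. A seller learns whether a buyer accepts a price, and a clinician learns whether an event occurred before a visit. Statisticians call such data interval censored [9, 15], and learning theorists study them as threshold or pricing queries [10, 11, 12]. A basic task is to estimate the distribution function uniformly, since a uniform bound controls quantiles and the revenue of all prices at once.

For exact observations, the Dvoretzky–Kiefer–Wolfowitz inequality [4] settles this task. With one threshold per sample, the NPMLE is an isotonic regression and can be analyzed through explicit formulas. With two or more thresholds there is no such formula, and the likelihood couples the values of the estimate at all pairs of points. The coupling is singular when thresholds can be close together, as happens whenever they are drawn independently. To our knowledge, neither the minimax uniform error nor the uniform rate of the NPMLE has been determined in this setting.

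We resolve both questions. The design enters through a single function $\kappa$, and the optimal error at confidence $1-\delta$ is of the order of the solution to
$$n\,\varepsilon^3\kappa(\varepsilon)=\log(n/\delta).$$
Theorem 1 shows that the NPMLE attains this error without knowledge of the design and without smoothness of the density. Theorem 2 is the matching lower bound. In particular, a second uniform threshold removes the logarithm from the one-threshold rate $(\log n/n)^{1/3}$, and two clustered thresholds achieve any exponent below $1/2$. Theorem 3 drops all assumptions on the distribution, at the price of a logarithmic factor.

Section 2 gives a deterministic comparison result that underlies both upper bounds. Section 3 states the guarantees and relates them to earlier work, and Section 4 lists some remaining questions. The longer proofs are in the appendices.

## 2 A general comparison result

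### 2.1 Background and set-up

Let $X$ have distribution function $F$ on $(0,1)$. Independently of $X$, draw thresholds $0<T_1<\dots<T_K<1$, where $K\ge1$ may be random. They cut $(0,1]$ into *cells* $I=(u,v]$, and we observe the cell that contains $X$. Let $P$ be its law, and let $P_n$ be the empirical law of $n$ independent observations $I_1,\dots,I_n$. An NPMLE $\hat F$ is any maximizer of $\sum_i\log G(I_i)$ over distributions $G$ on $(0,1]$. We write
$$\Delta=\hat F-F,\qquad p(I)=F(v)-F(u),\qquad \hat p(I)=\hat F(v)-\hat F(u),\qquad |I|=v-u .$$

Let $\Lambda(\mathcal C)$ be the expected number of cells of the partition that belong to a set $\mathcal C$. Then
$$dP=p\,d\Lambda,\qquad\text{and}\qquad \Lambda\{I: x\in I\}=1\quad\text{for all }x\in(0,1]. \tag{1}$$
We assume that $\Lambda$ has densities $g_0(v)$ and $g_1(u)$ on the *boundary cells* $(0,v]$ and $(u,1]$, and a density $h(I)$ on the remaining *interior cells*. Thus $g_0$ and $g_1$ are the densities of $T_1$ and $T_K$.

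Our upper bounds are derived from bounds on integrals of $\Delta$ over intervals. For this purpose we may assume that $\hat F$ is continuous. Indeed, interpolating $\hat F$ linearly at the observed endpoints and on a grid of mesh $1/k$ gives another maximizer within $L^1$-distance $1/k$, and we can let $k\to\infty$. The reflection $x\mapsto1-x$ maps continuous maximizers to continuous maximizers and changes the sign of $\Delta$. It therefore suffices to bound the integrals from above.

### 2.2 Touching windows

Let $\omega:[0,\infty)\to[0,\infty)$ be increasing and concave, differentiable on $(0,\infty)$, with $\omega(s)/s\to\infty$ as $s\to0$. Define
$$\theta_0=\sup_W\frac{\int_W\Delta-\omega(|W|)}{|W|}, \tag{2}$$
where $W$ ranges over subintervals of $[0,1]$. The ratio tends to $-\infty$ as $|W|\to0$, so the supremum is attained at a *touching window* $W=[a,b]$. Set
$$r=b-a,\quad \theta=\theta_0+\omega'(r),\quad m=\omega(r)-r\omega'(r),\quad \Delta_\theta=\Delta-\theta,\quad y_0=F(a)+\theta,$$
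and let $\xi(s)=\omega(r)+\omega'(r)(s-r)-\omega(s)\ge0$. An interval with an endpoint at $a$ or $b$ is an *inner piece* if it lies in $W$, and an *outer piece* if it extends away from $W$.

**Proposition 1.** *Let $\hat F$ be a continuous NPMLE and suppose that $\theta_0>0$. Then $0<a<b<1$, and the following hold.*

*(a) We have $\int_W\Delta_\theta=m$, and $\int_V\Delta_\theta\le m$ for every interval $V$. The integral of $\Delta_\theta$ is at least $\xi(r-t)$ over an inner piece of length $t$, and at most $-\xi(r+t)$ over an outer piece of length $t$.*

*(b) We have $\hat F(a)=y_0$. If $z\in[0,b]$ and $J$ is the interval between $a$ and $z$, then*
$$|J|\,|\hat F(z)-y_0|\ \ge\ \Big|\int_J\Delta_\theta\Big|+\int_J|F-F(a)| .$$

*(c) For any $w\in(0,\theta)$ and any set $\mathcal S$ of cells, there is $\tau\in(0,a]$ such that $\hat F(\tau)\ge y_0-w$, $\Delta_\theta\ge-w$ on $[\tau,a]$, and*
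$$P_n\Big[\frac{\mathbb 1_{\mathcal I^+\setminus\mathcal S}-\mathbb 1_{\mathcal I^-}}{\hat p}\Big]\ \ge\ -\frac{P_n(\mathcal S)}{w}. \tag{3}$$
*Here $\mathcal I^+=\{u<\tau\le v<b\}$ and $\mathcal I^-=\{\tau\le u<b\le v\}$, and $\Lambda(\mathcal I^+)=\Lambda(\mathcal I^-)$.*

The proof is in Appendix A. Part (a) says that the error lies above $\theta$ inside the window and below $\theta$ outside it, on average. These signs survive integration against any weight that decreases away from an endpoint. The random weight $1/\hat p$ has this property because $\hat F$ is monotone. As a result, the population version of the left side of (3) is negative, and a touching window can exist only if the noise is large. We need a version of this fact for weights that are only nearly decreasing.

**Corollary 1 (Nearly decreasing weights).** *In the setting of Proposition 1, let $J$ be either $W$ or a component of $[0,1]\setminus W$, parametrized by the distance $t$ from an adjacent endpoint of $W$. Put $E(t)=\int_0^t\Delta_\theta$. Let $\psi\ge0$ be bounded, with $\psi(t)-\int_0^t\varrho$ nonincreasing for some integrable $\varrho\ge0$. Then*
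$$\int_J\psi\Delta_\theta\ \ge\ m\inf\psi-\int_J\varrho E\quad\text{if }J=W,\qquad\quad \int_J\psi\Delta_\theta\ \le\ m\int_J\varrho\quad\text{otherwise}.$$
*In the first case, $0\le E(t)\le\min\{m,\omega(t)\}$.*

*Proof.* If $J=W$, the bounds on $E$ follow from part (a) and $\theta\ge\theta_0$. The inequality is then an integration by parts. Otherwise let $E^*(t)=\max_{s\ge t}E(s)$, which is nonincreasing. By part (a), $E^*-E$ lies in $[0,m]$ and vanishes at both ends of $J$. Hence
$$\int\psi\,dE=\int\psi\,dE^*+\int(E^*-E)\,d\psi\le m\int\varrho.\qquad\square$$

## 3 Applications to uniform estimation

### 3.1 Conditions on the design

Fix $B\ge2$ and $\gamma\in(0,1)$. Let $\mathcal F_B$ be the class of distribution functions on $[0,1]$ with a density between $1/B$ and $B$.

The frequency of short cells is described by a *profile* $\varphi:(0,1]\to[0,\infty)$. We require that $\varphi$ be nonincreasing, that $s^\gamma\varphi(s)$ be nondecreasing, and that $\varphi(1)\le1$. Our conditions on the design are as follows.

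- **(D1)** $h(I)\le B\{\varphi(|I|)+|I|\}$ for all $I$, and $h(I)\ge\varphi(|I|)/B$ when $|I|\le1/B$.
- **(D2)** $h(I')\le h(I)+B\{1+\varphi(|I|)\}(|I'|-|I|)$ whenever $I\subset I'$.
- **(D3)** $g_0,g_1\le B$, with $g_0\ge1/B$ on $(0,\frac23]$ and $g_1\ge1/B$ on $[\frac13,1)$. Moreover, $g_0(x)-Bx$ is nonincreasing and $g_1(x)+Bx$ is nondecreasing.

Each example below satisfies these conditions for a suitable $B$.

**Example 1 (Independent thresholds).** For a fixed number $K$ of uniform thresholds, $h(I)=K(K-1)(1-|I|)^{K-2}$ and $g_0(x)=g_1(1-x)=K(1-x)^{K-1}$. We take $\varphi=0$ if $K=1$ and $\varphi=1$ if $K\ge2$.

**Example 2 (The non-separated model).** If $K=2$ and $(T_1,T_2)$ has a Lipschitz density bounded away from zero on the triangle $\{u<v\}$, we take $\varphi=1$.

**Example 3 (Clustered thresholds).** If $K=2$ and $h(I)\propto|I|^{-\gamma}$, then $g_0(x)=g_1(1-x)=(2-\gamma)(1-x)^{1-\gamma}$. We take $\varphi(s)=s^{-\gamma}$.

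### 3.2 Non-asymptotic guarantees for the NPMLE

Define
$$\kappa(s)=1+\int_s^1\frac{\varphi(t)}{t}\,dt .$$
The function $s^3\kappa(s)$ is strictly increasing (Lemma 1). For $\delta\in(0,\frac18]$, let $\varepsilon_n(\delta)$ be the solution in $(0,1]$ of $n\varepsilon^3\kappa(\varepsilon)=\log(n/\delta)$, or $1$ if there is none. Throughout, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $(B,\gamma)$.

**Theorem 1 (Upper bound).** *Assume (D1)–(D3), and let $F\in\mathcal F_B$. With probability at least $1-\delta$, every NPMLE satisfies*
$$\|\hat F-F\|_\infty\le C\,\varepsilon_n(\delta).$$

No estimator does better, even if it knows the design and sees all the thresholds.

**Theorem 2 (Lower bound).** *Assume (D1)–(D3). For every $n\ge1$ and $\delta\in(0,\frac18]$,*
$$\inf_{\tilde F}\ \sup_{F\in\mathcal F_B}\ \mathbb P\big[\|\tilde F-F\|_\infty\ge c\,\varepsilon_n(\delta)\big]>\delta .$$

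The two theorems are proved in Appendices B and C.

**Corollary 2 (Minimax rates).** *For $n\ge2$, the minimax expected $\ell_\infty$-error over $\mathcal F_B$ has the following order, and the NPMLE attains it.*

| Design | $\kappa(s)$ | Rate |
|---|---|---|
| $\varphi=0$, such as one uniform threshold | $1$ | $(\log n/n)^{1/3}$ |
| $\varphi=1$, such as two or more uniform thresholds | $\log(e/s)$ | $n^{-1/3}$ |
| $\varphi(s)=s^{-\gamma}$, clustered thresholds | $\asymp s^{-\gamma}$ | $(\log n/n)^{1/(3-\gamma)}$ |

*Proof.* Apply Theorem 1 with $\delta=1/(8n)$ and Theorem 2 with $\delta=1/8$. In both cases $\log(n/\delta)\asymp\log n$, and solving $n\varepsilon^3\kappa(\varepsilon)\asymp\log n$ gives the table. $\square$

In the middle row, cells of each dyadic length carry the same amount of information about $F$ near a given point. This logarithmic gain cancels the logarithmic cost of uniformity.

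Our last result allows atoms, gaps and singular parts. Call a design *monotone* if (D3) holds, $h\le B$, $h(I')\le h(I)$ for $I\subset I'$, $g_0$ is nonincreasing, and $g_1$ is nondecreasing. The designs of Example 1 are monotone.

**Theorem 3 (Distribution-free bound).** *Consider a monotone design and any distribution $F$ on $(0,1)$. With probability at least $1-\delta$, every NPMLE satisfies*
$$F(x-\varepsilon)-\varepsilon\le\hat F(x)\le F(x+\varepsilon)+\varepsilon\quad\text{for all }x,\qquad\text{where }\ \varepsilon=C\Big(\frac{\log^2(n/\delta)}{n}\Big)^{1/3}.$$

The proof is in Appendix D. The Lévy and Kolmogorov distances to any $F\in\mathcal F_B$ are equivalent. Hence Theorem 2 shows that, for uniform thresholds, this bound is optimal up to the logarithmic factor.

### 3.3 Comparison to past work

**One threshold.** Here the NPMLE is an isotonic regression. The uniform rate $(\log n/n)^{1/3}$ for estimators of this type is well understood; see Durot, Kulikov and Lopuhaä [3] and Yang and Barber [18]. The first row of the table is included for comparison. The learning-theoretic papers [10, 11, 12] also allow one query per sample, possibly chosen adaptively.

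**Several thresholds.** Groeneboom and Wellner [9] characterized the NPMLE and proved consistency, and Schick and Yu [13] proved consistency for random $K$. When two thresholds are a fixed distance apart or more, Groeneboom [6] obtained the pointwise limit law and a uniform rate of $n^{-1/3}$ up to a logarithm, under smoothness conditions.

Without separation, the best global bound we know of is the Hellinger rate $n^{-1/3}(\log n)^{1/6}$; see van de Geer [16] and Geskus and Groeneboom [5]. Since $\|\Delta\|_\infty^3\lesssim\|\Delta\|_2^2$, it yields a uniform rate of $n^{-2/9}$ up to logarithms. Theorem 1 improves the exponent, removes all logarithms, and holds for finite $n$.

At a fixed point, Birgé [2] constructed a histogram estimator with rate $(n\log n)^{-1/3}$. A limit law for the NPMLE at this rate was conjectured in [9]; see also [7, 8]. We neither use nor address that conjecture. A limit law at one point gives no control of the supremum, and the conjecture does not cover the designs of Example 3.

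**Techniques.** Yang and Barber [18] control isotonic regression through normalized averages over windows. The construction (2) combines such averages with the sliding method for elliptic equations [1], and Corollary 1 is a variant of Hardy's lemma. Geskus and Groeneboom [5] observed an M-matrix structure in the score equations for smooth functionals. Wainwright [17] uses the monotonicity of random operators to bound an $\ell_\infty$-error by the noise at the target; the score at the true $F$ plays that role in Appendix B.5.

## 4 Discussion

We have determined the minimax uniform error for learning from random thresholds under (D1)–(D3), and shown that the NPMLE adapts to the design. Several questions remain. Our constants deteriorate as $\gamma\to1$, so log-uniform gaps are not covered. We do not know whether the logarithm in Theorem 3 can be removed for two uniform thresholds. Finally, confidence bands with exact coverage would require a limit law for $\|\hat F-F\|_\infty$, which our bounds do not provide.

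## Appendix A: Proof of Proposition 1

**(a)** By (2), every interval $V$ satisfies
$$\int_V\Delta_\theta\le\omega(|V|)-\omega'(r)|V|=m-\xi(|V|),$$
with equality for $V=W$. Apply this to $W$ with an inner piece removed or an outer piece added. Since $\Delta$ tends to zero at $0$ and $1$ while $\theta>0$, the bound for inner pieces forces $0<a<b<1$.

**(b)** Write $\hat F-y_0=\Delta_\theta+(F-F(a))$. Both terms have nonnegative integrals over $J$ if $z>a$, and nonpositive integrals if $z<a$. Letting $z\to a$ from both sides gives $\hat F(a)=y_0$. The inequality follows because $|\hat F-y_0|\le|\hat F(z)-y_0|$ on $J$.

**(c)** Let $D(x)=P_n[\mathbb 1\{x\in I\}/\hat p]$. Differentiating the log-likelihood in the direction of a point mass at $x$ gives $D(x)\le1$. For $y\in(0,1)$, let $\tau_y=\inf\{x:\hat F(x)\ge y\}$. For each cell $I$, the set $\{y:\tau_y\in I\}$ has length $\hat p(I)$. Hence $\int_0^1D(\tau_y)\,dy=1$, so that $D(\tau_y)=1$ for almost every $y$. For the same reason,
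$$\int_{y_0-w}^{y_0}P_n\big[\mathbb 1_{\mathcal S}\mathbb 1\{\tau_y\in I\}/\hat p\big]\,dy\le P_n(\mathcal S).$$
Choose $y\in(y_0-w,y_0)$ with $D(\tau_y)=1$ at which the integrand is at most $P_n(\mathcal S)/w$, and set $\tau=\tau_y$.

We have $\mathbb 1\{\tau\in I\}-\mathbb 1\{b\in I\}=\mathbb 1_{\mathcal I^+}-\mathbb 1_{\mathcal I^-}$. Thus $D(\tau)\ge D(b)$ gives (3), and (1) gives $\Lambda(\mathcal I^+)=\Lambda(\mathcal I^-)$. On $[\tau,a]$ we have $\hat F\ge y_0-w$ and $F\le F(a)$, so $\Delta_\theta\ge-w$. $\square$

## Appendix B: Proof of Theorem 1

From now on, $\lambda=\log(n/\delta)$ and $\bar\varphi(s)=\varphi(s)+s$.

### B.1 Two auxiliary lemmas

**Lemma 1 (Properties of $\kappa$).** *The function $s\kappa(s)$ is nondecreasing, and for $0<s\le r\le1$,*
$$\bar\varphi(s)\lesssim\kappa(s),\qquad \kappa(s)\lesssim(r/s)^\gamma\kappa(r),\qquad \int_0^1(t\wedge r)\,\bar\varphi(t)\frac{dt}{t}\lesssim r\kappa(r). \tag{4}$$

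*Proof.* For $t\ge s$ we have $\varphi(t)\ge(s/t)^\gamma\varphi(s)$, and also $s^\gamma\varphi(s)\le1$. Integration gives $\varphi\le\gamma(\kappa-1)+1\le\kappa$. Since $-s\kappa'=\varphi$, both $s\kappa(s)$ and $s^\gamma(\kappa(s)-1+1/\gamma)$ are nondecreasing. This proves the first two bounds. The third follows by splitting the integral at $r$. $\square$

**Lemma 2 (Concentration on rectangles).** *With probability at least $1-\delta$, the following hold for all sets $\mathcal C=\{u\in U,\ v\in V,\ |I|>\ell\}$. Here $U,V\subset[0,1]$ are intervals or singletons, and $\ell$ is zero or a power of two in $[1/n,1]$.*

*(a) $|(P_n-P)(\mathcal C)|\lesssim\sqrt{P(\mathcal C)\lambda/n}+\lambda/n$.*

*(b) If $F\in\mathcal F_B$ and $\ell>0$, then $|(P_n-P)(\mathbb 1_{\mathcal C}/p)|\lesssim\sqrt{\Lambda(\mathbb 1_{\mathcal C}/p)\lambda/n}+\lambda/(n\ell)$.*

*Part (a) holds for every $F$, and also for monotone designs.*

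*Proof.* Partition $[0,1]$ into $\{0\}$, $\{1\}$ and $n$ intervals of length $1/n$. Bernstein's inequality and a union bound cover the $O(n^5)$ cases in which $U$ and $V$ are unions of consecutive parts. In (b) we use $1/p\le B/\ell$ and $P(\mathbb 1_{\mathcal C}/p^2)=\Lambda(\mathbb 1_{\mathcal C}/p)$.

Under $P$, each endpoint has a bounded density on $(0,1)$. Hence any other $\mathcal C$ lies between two of these sets whose probabilities differ by $O(1/n)$. Since the integrands are nonnegative, the bounds extend to $\mathcal C$. $\square$

This event is invariant under reflection. The rest of the argument is deterministic and takes place on it.

### B.2 Choice of the window

Let $\varepsilon=\varepsilon_n(\delta)$ and $\beta=1-(1-\gamma)/8$, and define
$$N_*=\sup_W|W|^{-\beta}\Big|\int_W\Delta\Big|\le1.$$
If $\Delta(t)=x>0$, then $t+x/B\le1$, and the integral of $\Delta$ over $[t,t+x/B]$ is at least $x^2/(2B)$. Negative values are treated in the same way, to the left of $t$. Therefore, for any monotone $\hat F$,
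$$\|\Delta\|_\infty\lesssim N_*^{1/(2-\beta)}. \tag{5}$$
It suffices to prove $N_*\lesssim\varepsilon^{2-\beta}$ for continuous $\hat F$. By reflection, assume that the supremum is unchanged when the absolute value is removed.

We will choose, in this order, small constants $\eta,\zeta\in(0,\frac12)$ and a large constant $A$. Put $N=\eta N_*$ and $M=N^{1/(2-\beta)}$. **Assume for contradiction that $M\ge A\varepsilon$.** In particular $\varepsilon<1$, so $n\varepsilon^3\kappa(\varepsilon)=\lambda$.

Apply Proposition 1 with $\omega(s)=Ns^\beta$, and let $\mu=m/r=(1-\beta)Nr^{\beta-1}$. Then
$$\theta\ge\theta_0\ge N_*-N\ge N/(2\eta),\qquad \mu\le\theta\le1.$$
Since the density of $F$ is at least $1/B$, part (b) gives
$$|\hat F(z)-y_0|\ge|z-a|/(2B)\qquad\text{for }z\in[0,b]. \tag{6}$$
By part (a) and continuity, $\Delta_\theta(b)=0$. Thus $\Delta_\theta(x)\le B(b-x)$ on $W$, and
$$\mu\le Br/2,\qquad r\gtrsim M,\qquad \theta=\Delta(b)\le B(1-b). \tag{7}$$
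Finally, define
$$\Gamma=\mu r\kappa(r),\qquad j_0=\frac rb,\qquad j_1=\frac r{1-a},\qquad H=\Gamma+\mu j_0+\mu j_1 .$$

### B.3 A lower bound on the drift

Let $G=G_0+G_1+G_2$, where
$$G_0=\int_W\frac{g_0\Delta}{\hat F},\qquad G_1=\int_W\frac{g_1\Delta}{1-F},$$
$$G_2=\iint_{0<u<a<v<b}h\,\frac{\Delta_\theta(v)-\Delta_\theta(u)}{\hat p}+\iint_{a<u<b<v<1}h\,\frac{\Delta_\theta(u)-\Delta_\theta(v)}{p}.$$
By (6), both denominators in $G_2$ are at least $|I|/(2B)$. The integrals therefore converge absolutely, by (4).

**Lemma 3.** *If $\eta$ is a small enough constant, then $G\gtrsim H$.*

*Proof.* No constant in this proof depends on $\eta$.

*Boundary cells.* Split $\Delta=\theta+\Delta_\theta$. On $W$ we have $\hat F\le\min\{1,Bb+\theta\}$. Together with $\mu\le\min\{\theta,Bb\}$, this gives $\theta/\hat F\gtrsim\theta+\mu/b$. Also $\theta/(1-F)\gtrsim\theta+\mu/(1-a)$. By (D3), the terms containing $\theta$ contribute at least $c(\theta r+\mu j_0+\mu j_1)$. Here we use $g_0\ge1/B$ if $b\le\frac23$ and $\mu j_0\lesssim\theta r$ otherwise, and similarly for $j_1$.

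For the terms containing $\Delta_\theta$, apply Corollary 1 from the endpoint $a$, with $\psi=g_0/\hat F$. By (D3) and (6) we may take $\varrho(t)=2B^2/(a+t)$. The loss is at most
$$C\int_0^r\frac{Nt^\beta}{a+t}\,dt\lesssim mj_0.$$
The same argument from $b$ bounds the loss in $G_1$ by $Cmj_1$.

*Interior cells.* Enlarging a cell increases $p$ and $\hat p$. By (D2), the weights $h/\hat p$ and $h/p$ in $G_2$ therefore grow at rate at most $C(1+\varphi(|I|))/|I|$ as the cell is enlarged. Apply Corollary 1 to each of the four terms, with the other endpoint fixed. The total loss is at most
$$Cm\int_0^1(s\wedge r)(1+\varphi(s))\frac{ds}s\lesssim r\log(e/r)\,\Gamma .$$
By (D1), the term $m\inf\psi$ in the second double integral yields a gain of at least $cm\{\kappa(r)-\kappa(r')\}\ge0$, where $r'=\max\{r,\min\{1-a,1/B\}\}$. Moreover, $m\kappa(r)=\Gamma$ and $m\kappa(r')\le m/r'\lesssim\mu j_1$.

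Combining these estimates gives
$$G\ge c(\theta r+H)-Cr\log(e/r)H.$$
If $r$ is below a small constant $r_0$, the claim follows. If $r>r_0$, then $H\lesssim\mu\lesssim N\lesssim\eta\theta r$, and the loss is absorbed by $c\theta r$ once $\eta$ is small. $\square$

We now fix $\eta$. By (5), $\|\Delta\|_\infty\lesssim M$.

### B.4 The score inequality

Let $\ell$ be the power of two in $(\zeta\mu/2,\zeta\mu]$, and let $w=\ell/(4B)$. Put
$$L=M/\mu\asymp(r/M)^{(1-\gamma)/8}\gtrsim1.$$
Lemma 1 and (7) give $M\kappa(M)\lesssim L^{-8}r\kappa(r)$. Lemma 1 also gives $\lambda/n\le A^{-2}M^3\kappa(M)$ and $\kappa(w)\lesssim\zeta^{-\gamma}L\kappa(M)$. Consequently,
$$\frac\lambda n\lesssim\frac{\mu\Gamma}{A^2L^6},\qquad wM\kappa(w)\lesssim\zeta^{1-\gamma}\Gamma,\qquad \log(2+r/\mu)\lesssim L. \tag{8}$$
Since $\Gamma\le\mu$, the first bound ensures that $\ell\ge1/n$ when $A$ is large.

Call an interior cell *short* if $|I|\le\ell$, and *long* otherwise. Apply Proposition 1(c), with $\mathcal S$ the set of short cells contained in $[a-2\ell,a+\ell]$. By (6), $a-\tau\le\ell/2$, so $\mathcal S$ contains every short cell of $\mathcal I^+$. Lemma 2(a) gives $P_n(\mathcal S)\lesssim w^3\kappa(w)+\lambda/n$. By (6) again, each long cell of $\mathcal I^+$ satisfies
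$$\hat p\ge|I|/(2B)-w\ge|I|/(4B). \tag{9}$$

On long cells and boundary cells, define
$$S=\frac1{\hat p}\quad\text{on }\mathcal I^+,\qquad S=-\frac2p+\frac{\hat p}{p^2}\quad\text{on }\mathcal I^-,$$
and let $S=0$ on all other cells. By convexity, $S\ge-1/\hat p$ on $\mathcal I^-$. So (3) and (8) imply
$$P_nS\ge-C\Big\{w^2\kappa(w)+\frac{\lambda}{nw}\Big\}\ge-C\big(\zeta^{1-\gamma}+\zeta^{-1}A^{-1}\big)H. \tag{10}$$

Next we bound $PS=\int pS\,d\Lambda$. On long and boundary cells, $pS$ equals $1-(\hat p-p)/\hat p$ on $\mathcal I^+$ and $-1+(\hat p-p)/p$ on $\mathcal I^-$. Since $\Lambda(\mathcal I^+)=\Lambda(\mathcal I^-)$, the constants $\pm1$ contribute at most the $\Lambda$-mass of the short cells containing $b$. This is $O(w^2\kappa(w))$.

The remaining terms equal $-G$, with $a$ replaced by $\tau$ and the short cells removed. Extending $G_0$ and $G_1$ to $[\tau,b]$ can only increase them, because $\Delta\ge\theta-w>0$ on $[\tau,a]$. The change in $G_2$ involves only short cells containing $a$ or $b$, and long cells with an endpoint in $[\tau,a]$. By (6) and (9), the integrand on these cells is $O(Mh/|I|)$. The change is therefore at most
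$$CM\Big\{\int_0^\ell\bar\varphi(s)\,ds+\ell\int_\ell^1\bar\varphi(s)\frac{ds}s\Big\}\lesssim wM\kappa(w).$$
Lemma 3 and (8) now give
$$PS\le-cH+C\zeta^{1-\gamma}H. \tag{11}$$

### B.5 Controlling the fluctuations

It remains to show that
$$|(P_n-P)S|\lesssim\big(\zeta^{1-\gamma}+\zeta^{-3}A^{-1}\big)H. \tag{12}$$
Indeed, (10)–(12) are contradictory if we take $\zeta$ small and then $A$ large. Hence $M<A\varepsilon$, which proves Theorem 1.

**Long cells: the score at the truth.** Write $S=\pm1/p+\Psi$, where $\Psi=1/\hat p-1/p$ on $\mathcal I^+$ and $\Psi=(\hat p-p)/p^2$ on $\mathcal I^-$. Since $b-\tau\lesssim r$, Lemma 2(b) and (4) bound the fluctuation of $\pm1/p$ by a constant times
$$\sqrt{r\kappa(r)\lambda/n}+\lambda/(nw)\lesssim\zeta^{-1}A^{-1}\Gamma .$$

**Long cells: the remainder.** Partition $(0,1)$ into blocks of length $w$, the last possibly shorter. Let $\nu(Q)$ be the $\hat F$-mass of a block $Q$. Treating the two signs separately, let $\mathcal C$ be the set of long cells of $\mathcal I^\pm$ with $u\in Q$ and $v\in Q'$. Since $\ell\ge8w$, all lengths in $\mathcal C$ are comparable to a single dyadic number $s\in[w,1]$. By (9) and (D1),
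$$P(\mathcal C)\lesssim w^2s\bar\varphi(s),\qquad \sup_{\mathcal C}|\Psi|\lesssim\frac M{s^2},\qquad \operatorname{osc}_{\mathcal C}\Psi\lesssim\frac{w+\nu(Q)+\nu(Q')+Mw/s}{s^2}.$$
Comparing $\Psi$ with its value at one point of $\mathcal C$ gives
$$|(P_n-P)(\Psi\mathbb 1_{\mathcal C})|\le3\sup_{\mathcal C}|\Psi|\,|(P_n-P)(\mathcal C)|+2P(\mathcal C)\operatorname{osc}_{\mathcal C}\Psi .$$

For a given $s$, one block ranges over an interval of length $O(s)$ and the other over an interval of length $O(s\wedge r)$. There are thus $O(s(s\wedge r)/w^2)$ pairs. An interval of length $t$ has $\hat F$-mass $O(t+M)$, so the numerators in the oscillation bound sum to $O(s(s\wedge r+M)/w)$. By Lemma 2(a), scale $s$ contributes at most a constant times
$$\frac Mw(s\wedge r)\sqrt{\frac{\bar\varphi(s)\lambda}{ns}}+\frac M{w^2}\,\frac{s\wedge r}s\,\frac\lambda n+w\,\big((s\wedge r)+M\big)\bar\varphi(s).$$
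Summing over dyadic $s$ with (4) gives
$$\frac Mw\sqrt{\frac{r\kappa(r)\lambda}n}+\frac{M\lambda}{nw^2}\log\Big(2+\frac rw\Big)+wr\kappa(r)+wM\kappa(w).$$
Since $M/w\asymp L/\zeta$, (8) bounds this by $C(\zeta^{-3}A^{-1}+\zeta^{1-\gamma})\Gamma$.

**Boundary cells.** Here $S$ is a function of the free endpoint $x\in[\tau,b)$. For the cells $(0,x]$, let $d(x)=x+\theta$ and $j=j_0$. For the cells $(x,1]$, let $d(x)=1-x$ and $j=j_1$. In the first case $\hat F\gtrsim d$, by (6) and $\hat F(\tau)\ge y_0-w$. In both cases $d\gtrsim\mu$, by (7).

Split $[\tau,b)$ into $O(\log(2+r/\mu))=O(L)$ intervals $U$, on each of which $d$ is within a factor of two of some number $s$. On $U$, the supremum and the total variation of $S$ are $O(L/s)$. The corresponding cells have probability $O(|U|s)$. Moreover, $s+r\gtrsim r/j$, so that
$$\frac{|U|}s+\frac\mu s\lesssim\frac{s\wedge r}s\lesssim j.$$
Integration by parts, Lemma 2(a) and (8) bound the total fluctuation by a constant times
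$$L^2\Big\{\sqrt{\frac{j\lambda}n}+\frac{j\lambda}{n\mu}\Big\}\lesssim A^{-1}\big(\sqrt{\mu j\,\Gamma}+\Gamma\big)\lesssim A^{-1}H .$$
This proves (12). $\square$

## Appendix C: Proof of Theorem 2

Let $\varepsilon=\varepsilon_n(\delta)$, $t=c_1\varepsilon$ and $J=\lfloor1/(4t)\rfloor$. Take tent functions $\psi_1,\dots,\psi_J$ with half-width $t$, slopes $\pm\frac12$, and non-overlapping supports in $[\frac14,\frac34]$. Let $F_0(x)=x$ and $F_k=F_0+\psi_k$. These functions belong to $\mathcal F_B$, and any two are at distance $t/2$.

Condition on all the thresholds and bound the Kullback–Leibler divergence by the $\chi^2$-divergence. The divergence per observation between $F_k$ and $F_0$ is then at most
$$\int\frac{(\psi_k(v)-\psi_k(u))^2}{|I|}\,d\Lambda\ \lesssim\ t^3+t\int_0^1(s\wedge t)^2\bar\varphi(s)\frac{ds}s\ \lesssim\ t^3\kappa(t)\ \le\ c_1^2\frac\lambda n .$$
For small $c_1$, the divergence for the whole sample is at most $\lambda/24$. An estimator with error below $t/4$ identifies $k$, so it suffices to bound the error probability of testing. We use two standard inequalities [14].

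Suppose that $\delta\le1/n$, so that $\lambda\le2\log(1/\delta)$. Any test between two laws at divergence $\mathrm{KL}$ has maximal error at least $e^{-\mathrm{KL}}/4$. This is at least $\delta^{1/12}/4>\delta$.

Suppose instead that $\delta>1/n$. Then $\lambda\le2\log n$ and $\varepsilon^3\le\lambda/n\le2n^{-1/2}$. Thus $J\ge4n^{1/6}$ for small $c_1$. By Fano's inequality, the maximal error is at least
$$1-\frac{\lambda/24+\log2}{\log J}\ge\frac12>\delta.\qquad\square$$

## Appendix D: Proof of Theorem 3

We work on the event of Lemma 2(a). Let $M=A(\lambda^2/n)^{1/3}$ for a large constant $A$. We may assume that $M\le\frac13$, since otherwise the claim is trivial with $\varepsilon=3M$. Set
$$\omega(s)=M^{6/5}(s+M)^{4/5}.$$
It suffices to prove $|\int_W\Delta|\le\omega(|W|)$ for all $W$. Indeed, windows of length $M$ and monotonicity then give the claim with $\varepsilon=2M$. By Section 2.1, we need only derive a contradiction from $\theta_0>0$ for continuous $\hat F$.

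### D.1 Scales

Apply Proposition 1. In this appendix we put
$$\rho=r+M,\qquad \mu=\omega'(r),\qquad w=\frac{A\lambda}{n\mu\rho},\qquad d=\frac{w\rho}\mu,\qquad \sigma(t)=\frac\mu\rho(t\wedge\rho).$$
Direct calculation gives
$$\theta\ge\mu,\qquad m\gtrsim\mu\rho,\qquad \mu^5\rho\asymp M^6,\qquad \mu^2\rho\gtrsim M^3,\qquad 1/n\le w\lesssim A^{-2}\mu. \tag{13}$$
On $[0,r+\rho]$ we have $-\omega''\gtrsim\mu/\rho$. By Proposition 1(a), the average of $\Delta_\theta$ is therefore at least $c\sigma(t)$ on inner pieces of length $t$, and at most $-c\sigma(t)$ on outer pieces. Part (b) then gives
$$|\hat F(z)-y_0|\gtrsim\sigma(|z-a|)\qquad\text{for }z\in[0,b]. \tag{14}$$

### D.2 Reduction to rectangles

Let $Z=\{z\le b:|\hat F(z)-y_0|\le2w\}$. This interval excludes $0$, and it has length $O(d)$ by (14). Part (b) also gives $\int_Z|F-F(a)|\lesssim wd$. Hence the cells with both endpoints in $Z$ have probability $O(wd^2)$.

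Apply Proposition 1(c), with $\mathcal S$ the set of such cells for which $\hat p<w$. Then $a-\tau\lesssim d$, and $\mathcal S$ contains every cell of $\mathcal I^+$ with $\hat p<w$. By Lemma 2(a), $P_n(\mathcal S)\lesssim wd^2+\lambda/n$.

Let $\pi$ be the measure with density $2(s+s')^{-3}$ on $\{s,s'\ge0:\ s+s'>w\}$. With $z^+=\tau$ and $z^-=b$, define the rectangles
$$\mathcal R^\pm_{s,s'}=\mathcal I^\pm\cap\{\hat F(u)\ge\hat F(z^\pm)-s,\ \ \hat F(v)\le\hat F(z^\pm)+s'\}.$$
For $I\in\mathcal I^\pm$ we have $\pi\{(s,s'):I\in\mathcal R^\pm_{s,s'}\}=k(\hat p)$, where
$$k(x)=\frac{2}{x\vee w}-\frac{x}{(x\vee w)^2}.$$
This function satisfies $0\le xk(x)\le1$, and $k(x)=1/x$ for $x\ge w$.

Let $d\hat P=\hat p\,d\Lambda$ and $Y_0=\Lambda(\mathcal I^-\cap\{\hat p<w\})$. Since $\Lambda(\mathcal I^+)=\Lambda(\mathcal I^-)$, we have $\hat P[k(\hat p)(\mathbb 1_{\mathcal I^+}-\mathbb 1_{\mathcal I^-})]\le Y_0$. Thus (3) implies
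$$0\le\int(P_n-\hat P)(\mathcal R^+)\,d\pi+\int(\hat P-P_n)(\mathcal R^-)\,d\pi+Y_0+C\Big(d^2+\frac\lambda{nw}\Big). \tag{15}$$

### D.3 The drift on one rectangle

Fix $\mathcal R=\mathcal R^\pm_{s,s'}$. Write $t=s+s'$, $\bar t=t\wedge1$ and $Y=\Lambda(\mathcal R)$. We claim that
$$q(\mathcal R):=\pm(\hat P-P)(\mathcal R)+C\bar t\,d^2\ \ge\ c\,Y\sigma(\sqrt Y). \tag{16}$$

Recall that $\Delta_\theta\ge-w$ on $[\tau,a]$, an interval of length $O(d)$, and that $\sigma(d)=w$. It follows that the inner pieces of the enlarged window $[\tau,b]$ of length $x$ have average at least $c\sigma(x)-Cw$. Its outer pieces have integral at most $-cx\sigma(x)+Cwd$, where the last term is needed only at $\tau$. Also, $\Delta_\theta(0)=\Delta_\theta(1)\le-\mu$.

On $\mathcal R$, the quantity $\pm(\hat p-p)$ is the value of $\Delta_\theta$ at the endpoint inside $[\tau,b]$ minus its value at the endpoint outside. Fix either endpoint. Since the design is monotone, the density of $\Lambda$ on $\mathcal R$ in the other endpoint is a mixture of indicators of pieces, with total weight at most $B$. For $\mathcal R^+$, (14) shows that the inside endpoint ranges over an interval of length $O(\bar t\rho/\mu)$. Hence
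$$\pm(\hat P-P)(\mathcal R)\ge c\int_{\mathcal R}\tilde\sigma\,d\Lambda-CwY-C\bar t\,d^2,$$
where $\tilde\sigma=\sigma(|I|)$ on interior cells and $\tilde\sigma=\mu$ on boundary cells.

The interior cells of length at most $x$ that contain a given point have $\Lambda$-mass at most $Bx^2$. So the integral is at least $cY\sigma(\sqrt Y)$. Since $w/\mu$ is small, this absorbs $CwY$ unless $Y\lesssim d^2$. In that case $wY\lesssim\bar t\,d^2$. This proves (16).

Let $Q=\int\{q(\mathcal R^+)+q(\mathcal R^-)\}\,d\pi$. We next show that
$$Y_0\le Q/4+Cd^2\qquad\text{and}\qquad Q\gtrsim\mu\rho. \tag{17}$$
The set $\{s,s'\ge w\}$ has $\pi$-mass $1/(2w)$, and on it $\Lambda(\mathcal R^-)\ge Y_0$. Thus $Q\gtrsim Y_0\sigma(\sqrt{Y_0})/w$, which gives the first bound.

The set $\{s,s'\ge1\}$ has $\pi$-mass $\frac12$, and on it $\mathcal R^\pm=\mathcal I^\pm$. If $r\ge M$, then $Y\gtrsim r\asymp\rho$ by (D3), and (16) gives the second bound.

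If $r<M$, then $g_0$ or $g_1$ is at least $1/B$ throughout $W$. In the corresponding mixture, the pieces that contain $W$ have total weight at least $1/B$. Each of them has integral at least $m-Cwd\gtrsim\mu\rho$. Since $Y\lesssim\rho$, all other contributions are at least $-C(w\rho+d^2)$. The term $d^2$ is offset in the definition of $q$, and $w\rho\lesssim A^{-2}\mu\rho$. This proves (17).

### D.4 Completing the proof

Since $\hat p\le\bar t$ on $\mathcal R$, we have $P(\mathcal R)\le\bar tY+q+C\bar t\,d^2$, where $q=q(\mathcal R)$. By Lemma 2(a),
$$|(P_n-P)(\mathcal R)|\le q/4+C\big(\sqrt{\bar tY\lambda/n}+\bar t\,d^2+\lambda/n\big).$$
By (16), $q\gtrsim\min\{\mu Y,(\mu/\rho)Y^{3/2}\}$. Applying Young's inequality in each case, we find that each integrand in (15) is at most
$$-\frac q2+C\Big\{\bar t\,d^2+\frac{\bar t\lambda}{n\mu}+\Big(\frac{t\lambda}n\Big)^{3/4}\Big(\frac\rho\mu\Big)^{1/2}+\frac\lambda n\Big\}.$$
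Under $\pi$, the variable $t$ has density $2t^{-2}$ on $(w,\infty)$. Also $\log(e/w)\lesssim\lambda$. Therefore (15) and (17) give
$$\mu\rho\ \lesssim\ \lambda d^2+\frac{\lambda^2}{n\mu}+\Big(\frac\lambda n\Big)^{3/4}\Big(\frac\rho\mu\Big)^{1/2}w^{-1/4}+\frac\lambda{nw}.$$
By (13) and $nM^3=A^3\lambda^2$, the four terms on the right are at most $C\mu\rho$ times $A^{-4}$, $A^{-3}$, $A^{-3/2}$ and $A^{-1}$, respectively. This is impossible for large $A$. $\square$
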